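# Alternated inertial projection algorithms in Hilbert spaces: a sharp threshold for superpolynomial convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine when alternated inertia can make projection algorithms converge faster than every power of the iteration count. Let $T$ be a composition of finitely many projections, proximal steps or short gradient steps in a real Hilbert space, and assume that $T$ has a fixed point. The CQ operator and cyclic projections are examples. We give an adaptive rule for the inertial parameter under which the smallest fixed point residual decays superpolynomially, provided that the image of a ball under $T$ or $\mathrm{Id}-T$ has superexponentially decaying Kolmogorov widths. No error bound or potential function is needed, and the even subsequence is Fejér monotone for consistent feasibility problems. The threshold is sharp for this class. For every decay that is not superexponential, there are three subspaces on which no real parameter sequence gives superpolynomial convergence. Half-space relaxations of nonsmooth constraints admit no comparable speed-up, even in the plane.

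**Keywords** Split feasibility problem · CQ method · Cyclic projections · Alternated inertia · Kolmogorov width · Iteration complexity

**Mathematics Subject Classification (2010)** 47H09 · 47J25 · 65K15 · 90C25

## 1 Introduction

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty closed convex subsets of real Hilbert spaces, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split feasibility problem (SFP) [2] is to

$$\text{find } x^*\in C \text{ such that } Ax^*\in Q. \tag{1.1}$$

The CQ algorithm [3] iterates the operator

$$T=P_C\big(\mathrm{Id}-\lambda A^*(\mathrm{Id}-P_Q)A\big),\qquad 0<\lambda\le \|A\|^{-2}. \tag{1.2}$$

Its alternated inertial version extrapolates at every second iteration:

$$x_{2n+1}=Tx_{2n},\qquad w_{2n+1}=x_{2n+1}+\theta_{2n+1}(x_{2n+1}-x_{2n}),\qquad x_{2n+2}=Tw_{2n+1}. \tag{1.3}$$

Tan, Qin and Wang [1] combined this device with half-space projections and two different step sizes. They proved weak convergence and Fejér monotonicity of the even subsequence, and they observed a speed-up in experiments. This raises the question of how large a speed-up alternated inertia can give when its parameter is chosen as well as possible.

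We study this question for all compositions of projections, proximal steps and short gradient steps that have a fixed point. Let $N(\varepsilon)$ be the first even $n$ with $\|x_n-Tx_n\|\le\varepsilon$. Our results are as follows.

(i) One adaptive rule gives $N(\varepsilon)=\varepsilon^{-o(1)}$ whenever the widths $\omega_k$ defined in (3.1) satisfy $\omega_k^{1/k}\to0$ (Theorem 3.1). The rule knows neither the widths nor the accuracy. It also applies to inconsistent cyclic projections, whose limit cycles have no variational characterization [4].

(ii) For a consistent SFP the even subsequence is Fejér monotone. The rate holds if $C$ is affine and the singular values of $A$ decay superexponentially, and also if $C$ has superexponentially decaying widths (Theorem 4.1).

(iii) For compositions of three projections, the condition on the widths cannot be weakened, even if the parameters are arbitrary real numbers chosen with full knowledge of the problem (Theorem 4.2). In dimension $d$ the rule gives $N(\varepsilon)\le(2+d^{-1}\log(1/\varepsilon))^{O(d)}$ from unit initial distance. This is optimal up to the constant in the exponent when $d\ge8$ and $\log(1/\varepsilon)$ exceeds a fixed multiple of $d$.

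(iv) For nonsmooth constraints, no choice of parameters gives such a bound to the half-space algorithms of [1] (Proposition 4.1).

These are complexity results. The constants are very large, and we make no claim about practical performance. Unlike [1], we need exact projections and an upper bound for $\|A\|$.

Section 2 reviews earlier work and proves the estimates for plain iteration that we need. Section 3 states and analyzes the algorithm. Section 4 contains the applications and lower bounds, and Section 5 concludes.

## 2 Background and preliminaries

### 2.1 Background

Alternated inertia was introduced by Mu and Peng [5] and developed in [6, 7]. Its application to the SFP is due to [8, 9]. As noted in [6], it amounts to alternated relaxation: (1.3) takes steps of lengths $1+\theta$ and $1$ along the residual. For degenerate problems, the usual guarantees for projection methods are polynomial, as in the semialgebraic case [10].

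Long steps have been studied mostly for gradient descent. The silver schedule gives the rate $n^{-\log_2(1+\sqrt2)}$ [11]. This is optimal among predetermined schedules [12, 13], although adaptive steps can beat it [14]. Davis, Drusvyatskiy and Jiang [15] obtain local nearly linear convergence under fourth-order growth by interlacing short steps with Polyak steps.

The closest earlier work is the recursive Big-Step-Little-Step method of Kelner et al. [16]. It treats sums of a fixed number of non-interacting strongly convex functions, and both its complexity and its lower bound contain one logarithm per scale. Following a long step by stabilizing short ones is also the idea behind explicit integrators for stiff equations [17, 18]. We borrow this recursive pattern. Here, however, there is no objective function, no decomposition and no bound on the number of scales, and the main task is to bound the depth of the recursion geometrically.

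Cutting-plane methods [19] have far better dependence on the dimension, but they are not of the form (1.3).

### 2.2 Preliminaries

Let $\mathcal H$ be a real Hilbert space and $T:\mathcal H\to\mathcal H$. We write

$$g=\mathrm{Id}-T,\qquad r(x)=\|g(x)\|,\qquad D(x,y)=\|x-y\|^2-\|Tx-Ty\|^2 .$$

Expanding the square gives

$$D(x,y)=2\langle g(x)-g(y),x-y\rangle-\|g(x)-g(y)\|^2. \tag{2.1}$$

**Definition 2.1** The operator $T$ satisfies the *three-point condition* with constant $\gamma\ge1$ if

$$2\langle g(z)-g(y),x-z\rangle+\|g(z)-g(y)\|^2\le\gamma D(x,y),\qquad\forall x,y,z\in\mathcal H. \tag{2.2}$$

This is a form of angle-boundedness [20]. Taking $z=x$ shows that $T$ is nonexpansive. Hence $r$ is $2$-Lipschitz, $r(Tx)\le r(x)$, and $\|x-T^nx\|\le nr(x)$.

**Lemma 2.1** *Let $f_1,\dots,f_s$ be convex functions with $1$-Lipschitz gradients, and let $T=(\mathrm{Id}-\nabla f_s)\circ\cdots\circ(\mathrm{Id}-\nabla f_1)$. Put $x^0=x$ and $x^i=x^{i-1}-\nabla f_i(x^{i-1})$.*

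*(a) $T$ satisfies (2.2) with $\gamma=s^2$.*

*(b) Suppose that the $f_i$ are nonnegative and have a common zero. Then $\operatorname{Fix}T$ is their set of common zeros, and $\Delta(x):=2\sum_i f_i(x^{i-1})$ satisfies*

$$2\langle g(z),x-z\rangle\le s^2\Delta(x),\qquad \Delta(x)\le D(x,p),\qquad \forall x,z\in\mathcal H,\ p\in\operatorname{Fix}T .$$

*Proof* By a theorem of Moreau [21], $f_i$ is the Moreau envelope of a proper lower semicontinuous convex function $\varphi_i$, which has the same infimum and minimizers. Thus $n_i(x):=x^{i-1}-x^i\in\partial\varphi_i(x^i)$ and $2f_i(x^{i-1})=2\varphi_i(x^i)+\|n_i(x)\|^2$.

(a) Put $a_i=n_i(z)-n_i(y)$, $b_i=n_i(x)-n_i(y)$ and $e_i=\langle b_i,x^i-y^i\rangle\ge0$. Adding the subgradient inequalities along the cycle $z^i,x^i,y^i$ gives $\langle a_i,x^i-z^i\rangle\le e_i$. Moreover,

$$x-z=x^i-z^i+\sum_{j\le i}(b_j-a_j),\qquad 2\sum_i\Big\langle a_i,\sum_{j\le i}a_j\Big\rangle=\Big\|\sum_ia_i\Big\|^2+\sum_i\|a_i\|^2 .$$

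Using $2\langle a_i,\sum_{j\le i}b_j\rangle\le\|a_i\|^2+s\sum_j\|b_j\|^2$, we obtain

$$2\Big\langle\sum_ia_i,x-z\Big\rangle+\Big\|\sum_ia_i\Big\|^2\le s^2\sum_i\big(2e_i+\|b_i\|^2\big). \tag{2.3}$$

Here $\sum_ia_i=g(z)-g(y)$, and the last sum telescopes to $D(x,y)$.

(b) The derivation of (2.3) also applies to $a_i=n_i(z)$, $b_i=n_i(x)$ and $e_i=\varphi_i(x^i)$, because $\varphi_i(z^i)\ge0$. This gives the first inequality. If $p$ is a common zero, then $\langle n_i(x),x^i-p\rangle\ge\varphi_i(x^i)$, and hence $D(x,p)\ge\Delta(x)$. In particular, every fixed point $x$ has $\Delta(x)=0$ and is a common zero. □

Every proximal map has the form $\mathrm{Id}-\nabla f_i$. For $P_C$ we take $f_i=\frac12\operatorname{dist}(\cdot,C)^2$.

The next lemma says that orbits of $T$ cannot keep turning without slowing down. It is a discrete analogue of the regularizing effect of gradient flows [22]. For linear products of projections, compare the Ritt property [23].

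**Lemma 2.2** *Assume (2.2). Let $x,u\in\mathcal H$, and let $n,\delta$ be positive integers.*

*(a) $\|x-T^\delta x\|\le\sqrt{\gamma\delta D(x,u)}+\delta r(u)$.*

*(b) If $\delta$ is a power of two, then $r(T^nx)\le\|x-T^\delta x\|/\delta+5\sqrt{\gamma\delta/n}\;r(x)$.*

*(c) $r(T^nx)\le r(u)+9\big(\gamma\|x-u\|\,r(x)^2/n\big)^{1/3}$.*

*(d) There is $b=b(\gamma)\in(0,1)$ such that $r(T^nx)\ge r(x)/4$ implies $\|x-T^{n'}x\|\ge bn\,r(x)$ for all $n'\ge n$.*

*Proof* (a) With $y=u$, inequality (2.2) reads $\|x-Tz-g(u)\|^2\le\|x-z\|^2+\gamma D(x,u)$. Take $z=T^\delta x$ and use induction on $\delta$.

(b) Add (2.2) for the triples $(x,y,z)$ and $(x',z,y)$, and use (2.1) for the pair $(z,y)$. This gives, for any four points,

$$2\langle g(z)-g(y),x-x'\rangle\le\gamma\big(D(x,y)+D(x',z)+D(z,y)\big). \tag{2.4}$$

Put $u_t=T^tx$ and

$$S_t=(u_t-u_{t+\delta})+(u_{t+2\delta}-u_{t+\delta})=\sum_{k=0}^{\delta-1}\big(g(u_{t+k})-g(u_{t+k+\delta})\big).$$

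Take the inner product of these two expressions and apply (2.4). Then $\|S_t\|^2$ is at most $\gamma/2$ times a sum of $6\delta$ terms $D(u_{t+k},u_{t+k'})$ with $0\le k,k'\le2\delta$. Each such term telescopes in $t$, with sum at most $\|u_k-u_{k'}\|^2\le4\delta^2r(x)^2$. Hence $\sum_{t\ge0}\|S_t\|^2\le12\gamma\delta^3r(x)^2$.

The average velocities $V_\delta(t)=(u_t-u_{t+\delta})/\delta$ satisfy $V_\delta(t)-V_{2\delta}(t)=S_t/(2\delta)$. Summing over the powers of two below $\delta$ by Minkowski's inequality, we get

$$\Big(\sum_{t\ge0}\|V_1(t)-V_\delta(t)\|^2\Big)^{1/2}\le\frac{\sqrt{3\gamma\delta}}{\sqrt2-1}\,r(x)\le5\sqrt{\gamma\delta}\,r(x).$$

Choose $t<n$ with the smallest summand. Then (b) follows from $r(T^nx)\le\|V_1(t)\|$ and $\|V_\delta(t)\|\le\|V_\delta(0)\|$.

(c) For every real $\delta_0>0$,

$$r(T^nx)\le r(u)+4\|x-u\|/\delta_0+5\sqrt{\gamma\delta_0/n}\;r(x).$$

For $\delta_0<1$ this holds because $r$ is $2$-Lipschitz. Otherwise apply (b) with $\delta\in(\delta_0/2,\delta_0]$, together with $\|x-T^\delta x\|\le2\|x-u\|+\delta r(u)$. Balancing the last two terms gives (c).

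(d) Put $G=r(x)$, $\xi=\|x-T^{n'}x\|$, $J=\lceil5\cdot10^5\gamma\rceil$ and $b=(72^3\gamma J)^{-1}$. We may assume that $\xi\le n'G/32$. For the power of two $\delta\in[32n',64n')$, division by $n'$ with remainder gives

$$\|x-T^\delta x\|\le\delta\xi/n'+n'G\le\delta G/16.$$

By (b), the point $u=T^{Jn'}x$ has $r(u)\le G/8$. Since $\|x-u\|\le J\xi$, part (c) yields $G/8\le9(\gamma J\xi G^2/n)^{1/3}$. This is the claim. □

## 3 The iterative method and its convergence analysis

We assume the following conditions.

(A1) $T$ has a fixed point and satisfies (2.2).

(A2) $\Delta:\mathcal H\to[0,+\infty]$ satisfies $2\langle g(z),x-z\rangle\le\gamma\Delta(x)$ for all $x,z$. The choice $\Delta\equiv+\infty$ is always allowed.

(C1) With $a=(4\cdot10^4\gamma)^{-1}$, $\kappa=a^2/(4\cdot10^5\gamma)$ and $b$ from Lemma 2.2, $M$ is the least positive integer such that
$$\eta:=10^3\sqrt{\gamma/M}\le\min\{\sqrt\kappa/5,\ b/4,\ 10^{-9}/\gamma\}.$$

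Below, $K$ denotes constants that depend only on $\gamma$. We call (1.3) a *double step* and assign it the *duration* $\theta+2$. The duration of any part of the algorithm is the sum over all double steps taken during it, including those in recursive calls.

---

**Algorithm 3.1**

**Initialization:** Choose $x_0\in\mathcal H$ and put $m_j=M(j+1)^{12}$. Let $x$ denote the current even iterate.

**Iterative Steps:** While $r(x)>0$, execute Halve.

**Procedure Clean$(\mu)$:** While $r(x)>\mu$, execute Halve.

**Procedure Halve:**

*Step 1.* Set $G:=r(x)$ and $i:=0$.

*Step 2 (sweep $i$).* For $j=0,\dots,i$ (*stage* $j$), put $t:=2^{i-j}$ and do (a), then (b).

- (a) Take a double step with the largest integer $\theta\in[0,t/m_j]$ such that $\theta r(x)^2\le\Delta(x)$, and then execute Clean$(128G)$. Repeat this until $m_j$ repetitions are complete or, at the end of a repetition, the duration of the stage has reached $t$.
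- (b) Execute Clean$(16G)$.

*Step 3.* If $r(x)\le G/2$, return. Otherwise set $i:=i+1$ and go to *Step 2*.

---

**Remark 3.1** The iterates follow (1.3) exactly, and the recursion stores only scalars. The inequality $\theta r(x)^2\le\Delta(x)$ is a safeguard in the spirit of the Gearhart–Koshy step [24]. Its purpose is Fejér monotonicity. We say that it *acts* if $\theta<\lfloor t/m_j\rfloor$.

To state the rate, let $X$ be a closed affine subspace with $x_0\in X$ and $T(X)\subset X$. Put $R=\operatorname{dist}(x_0,\operatorname{Fix}T)$ and $\mathcal B=\{x\in X:\|x-x_0\|\le3R\}$. With the Kolmogorov width $d_k(S)=\inf_{\dim V\le k}\sup_{v\in S}\operatorname{dist}(v,V)$, where $V$ is a linear subspace, define

$$\omega_k=\min\big\{d_k(g(\mathcal B)),\ d_k(T(\mathcal B)-T(\mathcal B))\big\}. \tag{3.1}$$

We first compare a double step with plain iteration.

**Lemma 3.1** *Let $\theta\ge0$ be an integer and $w=Tx+\theta(Tx-x)$. Then, for every $u$,*

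$$\|Tw-T^{\theta+2}u\|^2\le\|w-T^{\theta+1}u\|^2\le\|x-u\|^2+\theta(\theta+1)r(x)\big(r(x)+r(u)\big)-\sum_{k=0}^\theta D(x,T^ku). \tag{3.2}$$

*Proof* Put $v_k=x-kg(x)-T^ku$. By (2.1),

$$\|v_{k+1}\|^2=\|v_k\|^2-D(x,T^ku)+2k\langle g(x)-g(T^ku),g(x)\rangle .$$

Sum over $k=0,\dots,\theta$ and use $r(T^ku)\le r(u)$. □

An execution of Halve is a *call*, and $G$ is its *level*. Its *own steps* are the double steps that it takes directly, and its *children* are the calls made by its Clean loops. An own step starts at a point with $r\le128G$, and we assign it the *error* $(192\theta G)^2$. If $r(u)\le16G$, this bounds the middle term in (3.2).

Descendants have larger levels than their ancestors. Hence, for consecutive double steps from $x$ to $x'$ within a call of level $G$, with total duration $\tau$ and total error $W$,

$$\|x'-T^\tau u\|^2\le\|x-u\|^2+W-\mathcal D\qquad\text{whenever } r(u)\le16G. \tag{3.3}$$

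Here $\mathcal D\ge0$ collects the $D$-terms of (3.2).

If $I$ is the last sweep of a call, we call $\ell=2^IG$ its *size*. The next lemma shows that the size measures the progress made by the call.

**Lemma 3.2** *Assume (A1), (A2) and (C1). Then every call returns. Suppose that a call starts at $y$, ends at $y'$, and has level $G$, last sweep $I$, size $\ell$ and duration $\tau$. Then the following hold.*

*(i) For $i\le I$, sweeps $0,\dots,i$ have total duration at most $20\cdot2^i$ and total error at most $(\eta2^iG)^2$.*

*(ii) For $i<I$, sweep $i$ has duration at least $2^i$, and $r(T^{2^i}y)>G/4$.*

*(iii) A child created in stage $j$ of sweep $i$ has size at most $2^{i-j}G/5$.*

*(iv) $\|y'-T^\tau u\|^2\le\|y-u\|^2-\kappa\ell^2$ whenever $r(u)\le G/8$.*

*Proof* Since $T$ has a fixed point, there are an integer $n$ and a point $u_*$ with $r(u_*)\le G/8$ and $\|y-u_*\|\le2^nG$. The Lipschitz property of $r$ forces $2^n\ge7/16$, so we may use induction on $n$.

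We treat the stages in order, and we check along the way that every sweep that starts satisfies

$$2^i\le10^6\gamma2^n. \tag{3.4}$$

This is true for $i=0$. By (3.4) and (C1), $\eta2^iG\le2^{n-1}G$. The induction hypothesis therefore covers every child that starts within distance $\eta2^iG$ of a point whose residual is at most one eighth of the child's level.

Fix stage $j$ of sweep $i$, let $\bar x$ be its first point, and put

$$E=E_{i,j}=\eta(j+1)^{-6}tG=10^3\sqrt{\gamma/m_j}\;tG .$$

*Step 1: part (a) of the stage.* The own steps have total error at most $192^2t^2G^2/m_j\le E^2/25$. We have $r(\bar x)\le16G$, and the children in (a) have levels above $128G$. Apply (3.3) to the own steps and (iv) to the children, in their order of occurrence. Whenever no child is running, this gives

$$\|x-T^\sigma\bar x\|^2+\kappa\sum\ell'^2\le E^2/25. \tag{3.5}$$

Here $\sigma$ is the elapsed duration of the stage, and the sum runs over the sizes of its finished children. In particular, each successive child is covered by the induction hypothesis. Each child halves the residual, so all Clean loops in (a) end. By (i), these children have total error at most $\eta^2E^2/(25\kappa)\le E^2/625$.

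*Step 2: a nearby point with small residual.* We claim that at the end of (a) there is a point $u_j$ with $\|x-u_j\|\le E$ and

$$r(u_j)\le\begin{cases}\eta G,&\text{if the safeguard acts in an own step of this stage},\\ r(T^{2^i}y),&\text{if it does not and } j=0,\\ r(u_{j-1})+0.072\,j^{-2}G,&\text{if it does not and } j\ge1.\end{cases} \tag{3.6}$$

Suppose that the safeguard acts at a point $\tilde x$. Then $\Delta(\tilde x)\le(t/m_j)(128G)^2$. Let $z$ be the fixed point of the contraction $z\mapsto(\tilde x+tTz)/(1+t)$, so that $\tilde x-z=tg(z)$. By (A2), $2t\,r(z)^2\le\gamma\Delta(\tilde x)$, whence

$$\|\tilde x-z\|=t\,r(z)\le E/10 .$$

Follow the orbit of $z$ from this moment, as in Step 1. Its point at the end of (a) serves as $u_j$.

If the safeguard does not act, each own step has duration at least $t/m_j$, so (a) has duration $\sigma\ge t$.

For $j=0$, take for $u_0$ the point on the orbit of $y$ at the elapsed duration of the call. By Step 1, and by Step 3 for the earlier stages, the error so far is at most

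$$\frac14\sum_{i'\le i}\sum_{j'\le i'}E_{i',j'}^2\le(\eta2^iG)^2. \tag{3.7}$$

Hence (3.3) gives $\|x-u_0\|\le E$.

For $j\ge1$, take $u_j=T^\sigma\bar x$ and use (3.5). Step 3 for the preceding stage gives $\|\bar x-u_{j-1}\|\le E_{i,j-1}=2\eta j^{-6}tG$. By Lemma 2.2(c),

$$r(u_j)\le r(u_{j-1})+72(\gamma\eta)^{1/3}j^{-2}G .$$

This proves (3.6). The increments in (3.6) sum to at most $G/8$, so $r(u_j)\le2G$ in all cases.

*Step 3: part (b) of the stage.* The children in (b) have levels above $16G$. Applying (iv) along the orbit of $u_j$ shows that each is covered by the induction hypothesis, and that $\kappa\sum\ell'^2\le E^2$. We replace $u_j$ by the point of its orbit at the end of the stage. Then $\|x-u_j\|\le E$ and (3.6) remain valid. These children have total error at most $E^2/25$, so the whole stage has error at most $E^2/4$.

Every child of the stage has size at most $E/\sqrt\kappa\le tG/5$, which is (iii). By (i), a child of level $G'$ has duration at most $4tG/G'$. The levels within a Clean loop at least halve and stay above $16G$, so the loop has duration at most $t/2$. Before the last repetition of (a), the elapsed duration is less than $t$. What remains is one own step, of duration at most $3t$, and two Clean loops. The stage therefore has duration at most $5t$. Together with (3.7), this proves (i).

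*Step 4: the end of the sweep.* At this moment $r(x)\le r(u_i)+2\eta G$. If the safeguard acted in an own step of the sweep, (3.6) gives $r(x)\le G/8+3\eta G<G/2$, and the call returns. Otherwise the sweep has duration at least $2^i$, and $r(x)\le r(T^{2^i}y)+G/4$. This proves (ii).

If the call does not return, then Lemma 2.2(c) with $u=u_*$ gives $1/8\le9(\gamma2^{n-i})^{1/3}$. This implies (3.4) for sweep $i+1$. Hence the call returns after finitely many sweeps.

*Step 5: proof of (iv).* Let $\delta\ge1$ be the least power of two with $\delta\ge a2^I$. We have

$$\|y-T^\delta y\|\ge\delta G/5.$$

This is clear if $\delta=1$. Otherwise $I\ge1$ and $\delta<2a2^I$, and it follows from (ii) and Lemma 2.2(b) with $n=2^{I-1}$.

Let $x$ be an even iterate of the call reached at elapsed duration at most $\delta/100$. By (3.3) with $u=y$,

$$\|x-y\|\le\delta G/100+\eta\ell\le\delta G/50.$$

Thus $\|x-T^\delta x\|\ge0.16\,\delta G$. By Lemma 2.2(a), $D(x,v)\ge\delta G^2/(900\gamma)$ for every $v$ with $r(v)\le G/8$.

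By (ii), $\tau>\delta/100$. The double steps that start at such points $x$ therefore have total duration above $\delta/100$. Each of them contributes $\theta+1\ge(\theta+2)/2$ terms to $\mathcal D$. Consequently,

$$\mathcal D\ge\frac{\delta}{200}\cdot\frac{\delta G^2}{900\gamma}\ge2\kappa\ell^2 .$$

Since $W\le\eta^2\ell^2\le\kappa\ell^2$, inequality (3.3) proves (iv). □

We say that a call is *outer* if it has no parent. Let $p$ be the fixed point nearest to $x_0$. By (iv), every outer call starts within distance $R$ of $p$, and the sizes of the outer calls satisfy

$$\kappa\sum\ell^2\le R^2. \tag{3.8}$$

By (3.2), (3.3) and (i), all even iterates and extrapolated points lie within $\sqrt2R$ of $p$. They lie in $X$, and hence in $\mathcal B$.

The next lemma is the geometric core of the proof. Nested calls move in directions that are almost pairwise obtuse, and few such directions fit near a subspace of small dimension.

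**Lemma 3.3** *Assume (A1), (A2) and (C1). Let $d\ge1$ and $\omega_d<b\varepsilon/160$. During an outer call of level at least $\varepsilon$, at most $Kd$ calls are running simultaneously.*

*Proof* Suppose that $q+1$ nested calls are running, and consider the moment when the innermost one starts, at a point $x$. For $k\le q$, let $y_k$, $G_k$, $i_k$ and $\tau_k$ be the starting point, level, current sweep and elapsed duration of the $k$th call. Put $\ell_k=2^{i_k}G_k$ and $e_k=x-y_k$.

Sweep $0$ consists of one double step with $\theta=0$, so it has no children. Hence $i_k\ge1$. Lemma 3.2 and (3.3) give

$$G_{k+1}\ge16G_k,\qquad\ell_{k+1}\le\ell_k/5,\qquad2^{i_k-1}\le\tau_k\le20\cdot2^{i_k},\qquad\|x-T^{\tau_k}y_k\|\le\eta\ell_k .$$

By Lemma 3.2(ii) and Lemma 2.2(d), $\|y_k-T^{\tau_k}y_k\|\ge b\ell_k/2$. Therefore

$$b\ell_k/4\le\|e_k\|\le21\ell_k. \tag{3.9}$$

Let $j<k$ and put $v=T^{\tau_k}y_j-y_j$, so that $\|v\|\le20\ell_kG_j/G_k$. Applying (3.3) to the $k$th call with $u=y_j$ gives $\|e_j-v\|^2\le\|e_j-e_k\|^2+\eta^2\ell_k^2$. Hence

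$$2\langle e_j,e_k\rangle\le2\|e_j\|\|v\|+\|e_k\|^2+\eta^2\ell_k^2 .$$

By (3.9), the unit vectors $\hat e_k=e_k/\|e_k\|$ satisfy

$$c_{jk}:=\langle\hat e_j,\hat e_k\rangle\le K2^{-|j-k|}.$$

From now on the indices run over $2,\dots,q$. Since $\sum c_{jk}=\|\sum\hat e_k\|^2\ge0$, the negative entries have total size at most that of the positive ones. Thus

$$\sum c_{jk}^2\le\sum|c_{jk}|\le6K(q-1).$$

The vector $-e_k$ is a nonnegative combination of elements of $g(\mathcal B)$ with total weight $\tau_k$. For $k\ge2$, we also have $e_k\in T(\mathcal B)-T(\mathcal B)$. Whichever term attains the minimum in (3.1), there is a subspace $V$ of dimension at most $d$ with

$$\operatorname{dist}(e_k,V)\le\tau_kb\varepsilon/160\le\|e_k\|/2 .$$

For $S=\sum\hat e_k\otimes\hat e_k$, the Cauchy–Schwarz inequality in the Hilbert–Schmidt norm gives

$$\tfrac34(q-1)\le\operatorname{tr}(P_VS)\le\sqrt d\,\Big(\sum c_{jk}^2\Big)^{1/2}\le\sqrt{6Kd(q-1)} .$$

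Hence $q-1\le11Kd$. □

We can now prove the main result. If the algorithm stops at a fixed point, we continue the sequence by that point.

**Theorem 3.1** *Assume (A1), (A2) and (C1), and let $\{x_n\}$ be generated by Algorithm 3.1. Let $0<\varepsilon\le R$.*

*(a) The sequence converges weakly to a fixed point. If $\Delta(x)\le D(x,p)$ for all $x\in\mathcal H$ and $p\in\operatorname{Fix}T$, then $\{x_{2n}\}$ is Fejér monotone with respect to $\operatorname{Fix}T$.*

*(b) $N(\varepsilon)\le KR/\varepsilon$.*

*(c) If $d\ge1$ and $\omega_d<b\varepsilon/160$, then*

$$N(\varepsilon)\le\Big(2+\frac{\log(R/\varepsilon)}{d}\Big)^{Kd}. \tag{3.10}$$

*In particular, (3.10) holds if $X$ has finite dimension $d$.*

*(d) If $\omega_k^{1/k}\to0$, then $N(\varepsilon)=\varepsilon^{-o(1)}$ as $\varepsilon\to0$. Equivalently, $\min_{k\le n}r(x_{2k})=o(n^{-\alpha})$ for every $\alpha>0$.*

*Proof* (a) Suppose that there are infinitely many outer calls. By Lemma 3.2(iv), their starting points are Fejér monotone, and their residuals tend to zero. The demiclosedness principle and Opial's lemma [25] show that these points converge weakly to a fixed point. By (3.3) and Lemma 3.2(i), every iterate of an outer call lies within $22\ell$ of its starting point. Since $\ell\to0$ by (3.8), the whole sequence has the same weak limit.

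If $\Delta\le D(\cdot,p)$, then (3.2) with $u=p$ and the safeguard give $\|x_{2n+2}-p\|\le\|x_{2n}-p\|$.

(b) By (3.8), an outer call of level $G$ has

$$2^I\le R/(\sqrt\kappa\,G). \tag{3.11}$$

Its number of iterations is at most its duration, which is at most $20\cdot2^I$. Sum over the outer calls with $G>\varepsilon$, whose levels at least halve.

(c) Fix $\beta\in(0,1]$, and give a call with last sweep $I$ the weight $2^{\beta I}$. Stage $j$ of sweep $i$ contains at most $m_j$ own steps and $m_j+1$ Clean loops. In such a loop, a child that is followed by $k$ further children has level above $2^kG$. By Lemma 3.2(iii), its last sweep $I'$ satisfies $I'\le i-j-k$.

Write $h=I-i$. Then both the total weight of the children and the number of own steps are at most $\Lambda2^{\beta I}$, where

$$\Lambda=\sum_{h,j,k\ge0}(m_j+1)2^{-\beta(h+j+k)}\le K\beta^{-15}.$$

By Lemma 3.3, an outer call with $G>\varepsilon$ has at most $Kd$ generations. It therefore contains at most $2\Lambda^{Kd}2^{\beta I}$ double steps.

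Put $L=\log(R/\varepsilon)$. By (3.11), the weights of these outer calls sum to at most $K\beta^{-1}e^{\beta L}$. Choose $\beta=d/(d+L)$. Then $e^{\beta L}\le e^d$ and $\beta^{-1}=1+L/d$, and (3.10) follows after enlarging $K$.

(d) Fix $\nu>0$ and take $d=\lceil\nu L\rceil$. For small $\varepsilon$ we have $\omega_d\le e^{-2d/\nu}\le(\varepsilon/R)^2<b\varepsilon/160$. By (c),

$$\limsup_{\varepsilon\to0}\frac{\log N(\varepsilon)}{L}\le K\nu\log(2+1/\nu).$$

Now let $\nu\to0$. □

## 4 Applications and lower bounds

### 4.1 Split feasibility problems

The operator (1.2) is covered by Lemma 2.1 with $s=2$, $f_1=\frac\lambda2\operatorname{dist}(A\,\cdot,Q)^2$ and $f_2=\frac12\operatorname{dist}(\cdot,C)^2$. If (1.1) has a solution, we can use $\gamma=4$ and the safeguard

$$\Delta(x)=\lambda\operatorname{dist}(Ax,Q)^2+\operatorname{dist}\big(x-\nabla f_1(x),C\big)^2 .$$

Both distances are by-products of computing $Tx$.

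**Theorem 4.1** *Suppose that (1.1) has a nonempty solution set $\Gamma$, and run Algorithm 3.1 with these data from $x_0\in C$. Then $\{x_{2n}\}\subset C$ is Fejér monotone with respect to $\Gamma$, and $\{x_n\}$ converges weakly to a point of $\Gamma$. Moreover,*

$$\min_{k\le n}\operatorname{dist}(Ax_{2k},Q)=o(n^{-\alpha})\qquad\text{for every }\alpha>0$$

*in each of the following cases:*

*(i) $C$ is a closed affine subspace, and $A$ is compact with singular values satisfying $\sigma_k^{1/k}\to0$;*

*(ii) $d_k(C)^{1/k}\to0$;*

*(iii) $\mathcal H_1$ has finite dimension $d$. In this case the minimum is $O(\exp(-cn^{1/(Kd)}))$ for some $c>0$.*

*Proof* For an even iterate $x$ and the solution $p$ nearest to $x_0$, Lemma 2.1(b) gives

$$\lambda\operatorname{dist}(Ax,Q)^2\le\Delta(x)\le D(x,p)\le2R\,r(x).$$

It remains to bound the widths and apply Theorem 3.1. In case (i), take $X=C$. On $X$ we have $g=\lambda P_{C-C}A^*(\mathrm{Id}-P_Q)A$. Since $(\mathrm{Id}-P_Q)A$ is bounded on $\mathcal B$, we get $\omega_k=O(\sigma_{k+1})$. In case (ii), $\omega_k\le2d_k(C)$. In case (iii), $\omega_d=0$. □

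**Remark 4.1** The set $Q$ is arbitrary in all three cases, and no constraint qualification is used. Case (i) includes convolution with an entire kernel on a bounded interval, since Taylor polynomials approximate such a kernel superexponentially. One-dimensional Gaussian deblurring is an example.

**Remark 4.2** Lemma 2.1 also covers cyclic projections, sequential methods for the multiple-sets SFP, and forward–backward splitting. With $\Delta\equiv+\infty$, Theorem 3.1 applies to these methods whenever a fixed point exists, even if the sets do not intersect.

### 4.2 Sharpness of the threshold

For $0<\sigma\le1/2$, consider the three complex lines in $\mathbb C^2\cong\mathbb R^4$ spanned by

$$(1,0),\qquad(\sqrt{1-\sigma},\sqrt\sigma),\qquad(\sqrt{1-\sigma},\,\mathrm i\sqrt\sigma).$$

Let $P_1,P_2,P_3$ be the orthogonal projections onto them. On the first line, $T=P_1P_3P_2$ is multiplication by $(1-\sigma)(1-\sigma-\mathrm i\sigma)$. Hence $g$ is multiplication by

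$$z(\sigma)=\sigma(2-\sigma)+\mathrm i\sigma(1-\sigma).$$

We have $\sigma\le|z(\sigma)|\le3\sigma$. Moreover, for every real $h$,

$$|1-hz(\sigma)|\ge\operatorname{Im}z(\sigma)/|z(\sigma)|>1/4. \tag{4.1}$$

Thus no real parameter can remove a mode in one step.

We take orthogonal sums of such triples, and we let $X$ be the sum of the first lines. For $x_0\in X$ and any real parameters in (1.3), the coordinate of $x_N$ in mode $z$ equals that of $x_0$ times $\prod_{n=1}^N(1-h_nz)$. The real numbers $h_n$ are the same for all modes.

**Lemma 4.1** *Let $\rho\ge6$, $0<\sigma\le1$ and $z_k=z(\sigma\rho^{-2k})$ for $k=1,\dots,m$. If real numbers $h_1,\dots,h_N$ satisfy $\prod_n|1-h_nz_k|\le1/2$ for all $k$, then*

$$N\ge\tfrac19\big(\tfrac18\log\rho\big)^{m-1}.$$

*Proof* Put $h$ in class $j$ if $\rho^{2j-1}\le\sigma|h|<\rho^{2j+1}$. Include all smaller values in class $1$ and all larger values in class $m$. Let $n_j$ count the $h_n$ in class $j$, and put $n_{m+1}=0$.

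For $h$ in class $j$, the factor $|1-hz_k|$ is at least $\rho-1$ if $j>k$. It is at least $1/4$ if $j=k$, by (4.1). It is at least $1-3\rho^{j-k}\ge\exp(-6\rho^{j-k})$ if $j<k$. With $S_k=\sum_{j\le k}n_j\rho^{j-k}$, the hypothesis therefore gives

$$\log2+n_{k+1}\log(\rho-1)\le6S_k .$$

Hence $S_m\ge1/9$ and $S_{k+1}=n_{k+1}+S_k/\rho\le8S_k/\log\rho$. The claim follows from $N\ge n_1=S_1$. □

**Theorem 4.2**

*(a) Let $m\ge1$ and $L=\log(1/\varepsilon)\ge6m$. There are three subspaces of $\mathbb R^{4m}$ and a starting point with $R=1$ such that every real parameter sequence in (1.3) has*

$$N(\varepsilon)\ge\tfrac19\big(L/(24m)\big)^{m-1}.$$

*(b) Let $\{a_k\}$ be positive and nonincreasing. If $a_k^{1/k}\to0$, then Algorithm 3.1 has $N(\varepsilon)=\varepsilon^{-o(1)}$ on every problem satisfying (A1), (A2) and $\omega_k=O(a_k)$. Otherwise there are three closed subspaces of a Hilbert space, a starting point with $\omega_k\le a_k$ for all $k\ge1$, a constant $c>0$ and a sequence $\varepsilon_j\to0$ with the following property. Every real parameter sequence in (1.3) has $N(\varepsilon_j)\ge\varepsilon_j^{-c}$ for all large $j$.*

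*Proof* (a) Use the modes of Lemma 4.1 with $\sigma=1$ and $\rho=e^{L/(3m)}$. Give each mode the initial coordinate $m^{-1/2}$. If $r(x_N)\le\varepsilon$, then each product has modulus at most $\sqrt m\,\rho^{2m}\varepsilon\le\sqrt m\,e^{-2m}\le1/2$. Now apply the lemma.

(b) The first assertion is Theorem 3.1(d). In the other case there are $\alpha>0$ and integers $k_1\ge8$, $k_{j+1}\ge2k_j$, with $a_{k_j}\ge e^{-\alpha k_j}$.

Let block $j$ consist of the $\mu_j=\lfloor k_j/4\rfloor$ modes of Lemma 4.1 with $\rho=e^{16}$ and $\sigma=e^{-\alpha k_j}$. Give them the initial coordinates $2^{-j}\mu_j^{-1/2}$. Then $\operatorname{Fix}T=\{0\}$, $R\le1$, and $\mathcal B$ lies in the ball of radius $4$ about the origin.

Given $k$, let $j$ be the first index with $k<k_j$. The blocks before $j$ span a subspace of $X$ of real dimension at most $k$. On the remaining blocks, $g$ has norm at most $3\rho^{-2}e^{-\alpha k_j}$. Hence $\omega_k\le e^{-\alpha k_j}\le a_k$.

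Finally, put

$$\varepsilon_j=2^{-j-1}\mu_j^{-1/2}e^{-\alpha k_j}\rho^{-2\mu_j}.$$

If $r(x_N)\le\varepsilon_j$, then Lemma 4.1 applies to block $j$ and gives $N\ge2^{\mu_j-1}/9$. Since $\log(1/\varepsilon_j)=O(\mu_j)$, the claim follows. □

**Remark 4.3** Firm nonexpansiveness cannot replace (2.2) in Theorem 3.1. For two lines in the plane at angle $\phi$, the Douglas–Rachford operator is multiplication by $\zeta=e^{\mathrm i\phi}\cos\phi$. For every real $h$ we have $|1-h(1-\zeta)|\ge\cos\phi$. Halving the initial residual therefore takes at least a constant times $\phi^{-2}$ iterations.

### 4.3 Half-space relaxation

The algorithms of [1] represent $Q$ as $\{q\le0\}$ and replace it by a half-space built from a subgradient. Take $C=\mathbb R^2$, represented by the constant function $-1$, and $A=\mathrm{Id}$. Start the inertia from two equal points. Then, whatever the inertial, relaxation and step size parameters are, these algorithms move from each subgradient evaluation point along the line in the direction of that subgradient. The following result therefore applies to all four of them.

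**Proposition 4.1** *For every $N\ge1$ there are a convex $2$-Lipschitz function $q$ on $\mathbb R^2$, with $\{q\le0\}=[0,1]\times\{0\}$, and a selection $\zeta(x)\in\partial q(x)$ with the following property. Every sequence $x_{n+1}=x_n-h_n\zeta(x_n)$ with real $h_n$ and $x_0=(4,0)$ satisfies*

$$\operatorname{dist}(x_n,\{q\le0\})\ge1\quad\text{and}\quad q(x_n)\ge\frac1{32N}\qquad\text{for all } n\le N .$$

*Proof* Write $x=(u,v)$ and $\varrho=\|x\|$, and put $\epsilon=1/(4\sqrt N)$. Define

$$q(x)=\max\{\varrho-u,\ \epsilon|v|+\epsilon^2(u-1)\},\qquad\Psi(x)=\varrho+u .$$

We show that $\Psi(x-h\zeta(x))\ge(1-8\epsilon^2)\Psi(x)$ for all $x\ne0$ and all real $h$.

If the first term attains the maximum, take $\zeta=\nabla(\varrho-u)$. This vector is orthogonal to $\nabla\Psi(x)$, so convexity of $\Psi$ gives $\Psi(x-h\zeta)\ge\Psi(x)$.

Otherwise take $\zeta=(\epsilon^2,s\epsilon)$, where $s=\pm1$ and $sv=|v|$. From

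$$v^2\le2\varrho(\varrho-u)\le2\epsilon\varrho|v|+2\epsilon^2\varrho^2$$

we get $|v|\le3\epsilon\varrho$ and $\varrho-u\le4\epsilon^2\varrho$. The vector $k=2(1,-s\epsilon)/(1+\epsilon^2)$ is orthogonal to $\zeta$ and has distance $1$ from $(1,0)$. Hence $\Psi\ge\langle k,\cdot\rangle$, and

$$\Psi(x-h\zeta)\ge\langle k,x\rangle\ge2\varrho\,\frac{1-7\epsilon^2}{1+\epsilon^2}\ge(1-8\epsilon^2)\Psi(x).$$

Since $\Psi(x_0)=8$, we obtain $\Psi(x_n)\ge4$ for $n\le N$. Thus $\varrho\ge2$, which gives the distance bound. If $u\ge3/2$, then $q\ge\epsilon^2/2$. If $u<3/2$, then $q\ge\varrho-u\ge4-2u>1$. □

## 5 Conclusions

For compositions of projections, proximal steps and short gradient steps that have a fixed point, alternated inertia can make the smallest residual decay superpolynomially whenever the widths (3.1) decay superexponentially. For compositions of three projections, no weaker decay suffices. On consistent feasibility problems the speed-up is compatible with Fejér monotonicity of the even subsequence. It can be lost when a nonsmooth constraint is replaced by half-spaces.

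Two questions remain open. Our lower bound uses three projections, and we do not know whether the same threshold is necessary for the two-factor operator (1.2). We also do not know whether Theorem 4.1(i) extends to every closed convex set $C$.
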